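# Sharp Limits on the Stepsize Ratio in the Rank-Ordered Derivative-Free Method of Lucidi and Sciandrone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third algorithm of Lucidi and Sciandrone searches along $n$ independent directions and then along the direction from the worst sampled point to the best one. The last direction is used only if the ratio of the largest to the smallest stepsize is at most a constant $c$. We determine how far this test can be relaxed, for $n\ge2$, bounded directions, and objectives with a compact level set. Let $c$ be replaced by a nondecreasing sequence $c_k$. A stationary limit point is guaranteed for all continuously differentiable objectives if and only if $c_k$ is bounded. It is guaranteed for all objectives with Lipschitz gradient if and only if $\sum_k c_k^{-2}=\infty$. The counterexamples use the coordinate directions and are strongly convex, and in the second case they are infinitely differentiable when $n\ge3$. For the coordinate version with constant $c\ge n^2$, fixed parameters, and a fixed, sufficiently large Lipschitz constant, the worst-case number of iterations needed to reach gradient norm below $\epsilon$ is $\Theta(nc^2\epsilon^{-2})$. With no test, this version fails on a sufficiently small multiple of $\|x\|^2$ from a fraction of the starting points in a large ball which is asymptotically at least $1-2^{1-n}$.

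**Key words.** derivative-free methods, rank ordering, counterexamples, worst-case complexity

**AMS subject classifications.** 90C56, 65K05

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2,$$

where $f$ is continuously differentiable and only its values are available.

Two devices help a direct search method to make good use of these values:

- *rank ordering*, analyzed by Lewis and Torczon [8], which samples $f$ along $n$ independent directions and replaces their $n$ opposites by one direction, from the worst sampled point to the best one;
- *separate stepsizes*, which let each direction adapt to the behavior of $f$ along it.

Lucidi and Sciandrone [9] combined the two in their class (b) of search directions and in their Algorithm 3. Values obtained with very different stepsizes are hard to compare, so they required the ratio of the largest to the smallest stepsize to be at most a constant $c$ (see [9, (3.5)]). When this test fails, the algorithm discards the ranking and completes the $n$ directions to a positive basis. The test limits the benefit of separate stepsizes, and it is natural to ask whether it can be loosened as the iterations proceed, or dropped.

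Related conditions appear in the theory of simplex methods. Tseng [12] keeps the simplices uniformly nondegenerate. Kelley [7] assumes a sufficient decrease condition and lets their condition number grow, provided that its product with their size tends to zero. The closest negative result that we know is due to McKinnon [10]. He showed that Nelder–Mead simplices can collapse onto a nonstationary point of a strictly convex function with up to three continuous derivatives, and that his mechanism cannot occur for smoother functions. The necessity of other hypotheses has been established by Audet [1] for pattern search and by Huang and Zhang [6] for probabilistic direct search. Bounds of $O(n^2\epsilon^{-2})$ evaluations are known for direct search [13] and for line search methods that use both signs of every coordinate direction [2]; see also [3]. None of these works treats the ratio test. To our knowledge, the only result available for it is the sufficiency of a constant tolerance, proved in [9].

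We give necessary and sufficient conditions, and they show that very little growth can be allowed. Suppose, for instance, that the gradient is Lipschitz and that a ratio of order $(\log(1/\xi))^q$ is tolerated when the smallest stepsize is $\xi$. Then a stationary limit point is guaranteed exactly when $q\le1/2$. For larger $q$ and $n\ge 3$, failure occurs on arbitrarily small smooth perturbations of a strictly convex quadratic. The main work lies in the examples. The stepsizes are set by the algorithm's own successes and failures, so a single convex function must drive their ratio to infinity at a prescribed slow rate and must make every ranking misleading.

In section 2 we state the algorithm. Section 3 gives sufficient conditions for convergence and complexity bounds, and section 4 shows that they are sharp. In section 5 we study the algorithm with no test. Two longer proofs are placed in the appendix.

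*Notation.* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The coordinate vectors are $e^1,\dots,e^n$, and $x^i$ is the $i$th component of $x$. We write $g_k=\nabla f(x_k)$.

## 2. Preliminary remarks

The following assumption is in force throughout.

*Assumption A1.* The function $f$ is continuously differentiable and $\{x:f(x)\le f(x_0)\}$ is compact.

The parameters $\gamma>0$ and $\delta,\theta\in(0,1)$ are arbitrary and fixed. A search from $y$ along $p$, with tentative stepsize $\tilde\alpha$, returns an accepted step $\alpha$, a sampled step $\xi$, and a new tentative stepsize $\tilde\alpha^+$.

**SEARCH**$(y,p,\tilde\alpha)$.

*Failure.* If $f(y+\tilde\alpha p)>f(y)-\gamma\tilde\alpha^2$, return $\alpha=0$, $\xi=\tilde\alpha$, $\tilde\alpha^+=\theta\tilde\alpha$.

*Success.* Otherwise choose any $\alpha\in\{\delta^{-j}\tilde\alpha:j=0,1,\dots\}$ such that

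$$f(y+\alpha p)\le f(y)-\gamma\alpha^2,\tag{2.1}$$

$$f(y+\alpha p/\delta)\ge\min\{f(y+\alpha p),\ f(y)-\gamma\alpha^2/\delta^2\},\tag{2.2}$$

and return $\xi=\tilde\alpha^+=\alpha$.

Such a step exists, because $f$ is bounded below and one can expand until (2.1) first fails. If $f$ is convex and a step violates (2.1), then so do all longer steps.

**ALGORITHM RO.**

**Data.** $x_0\in\mathbb R^n$, $\tilde\alpha_0^i>0$ for $i=1,\dots,n+1$, and tolerances $c_k\in[1,\infty]$. Set $k=0$.

**Step 1.** Set $y_k^1=x_k$. For $i=1,\dots,n$, obtain $(\alpha_k^i,\xi_k^i,\tilde\alpha_{k+1}^i)$ from SEARCH$(y_k^i,p_k^i,\tilde\alpha_k^i)$ and set $y_k^{i+1}=y_k^i+\alpha_k^ip_k^i$.

**Step 2.** Let $z_k^{\min}$ and $z_k^{\max}$ minimize and maximize $f$ over

$$Z_k=\{x_k\}\cup\{y_k^i+\xi_k^ip_k^i:i=1,\dots,n\},$$

and set $d_k=z_k^{\min}-z_k^{\max}$. Let $\xi_k^{\min}$ and $\xi_k^{\max}$ be the least and the greatest of $\xi_k^1,\dots,\xi_k^n$. If

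$$\xi_k^{\max}/\xi_k^{\min}\le c_k,\tag{2.3}$$

choose $\xi_k\in[\xi_k^{\min},\xi_k^{\max}]$ and set $p_k^{n+1}=d_k/\xi_k$. Otherwise set $p_k^{n+1}=-\sum_{i=1}^np_k^i$.

**Step 3.** Perform the search and the update of Step 1 for $i=n+1$.

**Step 4.** Choose $x_{k+1}$ with $f(x_{k+1})\le f(y_k^{n+2})$, increase $k$ by one, and return to Step 1.

Note that $y_k^1,\dots,y_k^{n+1}\in Z_k$.

*Remark.* For $c_k\equiv c$ this is Algorithm 3 of [9], with three clarifications.

- The vector $d_k$ points from the worst point to the best one. This agrees with [9, (3.2)] and with the text of that paper, although its displayed algorithm has the opposite sign.
- Each search starts from, and is compared with, the point reached by the preceding search, as in the proofs of [9].
- Condition (5.12) of [9] has a maximum where (2.2) has a minimum. With the maximum, an acceptable step need not exist: take $f(t)=t^2$, $y=-3$, $p=\tilde\alpha=1$, $\gamma=3$, and $\delta=1/2$. Every step acceptable with the maximum satisfies (2.2). The runs in Proposition 4.1, and in Proposition 4.2 for $n\ge3$, satisfy both versions.

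As in [9], the directions are required to be bounded, and the first $n$ to be uniformly linearly independent.

*Assumption A2.* There are $m,M>0$ such that, for all $k$, we have $\|p_k^i\|\le M$ for $i\le n+1$, and $\max_{i\le n}|y^Tp_k^i|\ge m\|y\|$ for all $y$.

All our examples concern the *coordinate version*, defined by

$$p_k^i=e^i\quad(i\le n),\qquad \xi_k\ge\|d_k\|_\infty,\qquad x_{k+1}=y_k^{n+2}.$$

In this version $|d_k^i|\le\xi_k^i$ and $\|p_k^{n+1}\|_\infty\le1$, so Assumption A2 holds. The examples are valid for all the remaining choices. In particular, they cover both $\xi_k=\xi_k^{\max}$ and the normalization $\xi_k=\|d_k\|_\infty$.

We measure the initial data by

$$B=f(x_0)-\min f+\sum_{i=1}^{n+1}(\tilde\alpha_0^i)^2,$$

and we set $A_k=\big(\sum_{i=1}^{n+1}(\xi_k^i)^2\big)^{1/2}$.

## 3. Global convergence conditions

In [9] the test (2.3) is likened to an angle condition. Part (b) of the next proposition makes this quantitative, in a form that parallels Zoutendijk's condition [11, Theorem 3.2]. Part (a) is the result of [9, Proposition 5.3], and we include it because it follows from the same estimate. The argument for (3.2) is of the kind used in [2], [3].

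**PROPOSITION 3.1.** *Let $\{x_k\}$ be produced by Algorithm RO under Assumptions A1 and A2.*

(a) *If $\{c_k\}$ is bounded, then $g_k\to0$.*

(b) *If $\nabla f$ is Lipschitz with constant $L$, then*

$$\sum_{k=0}^\infty c_k^{-2}\|g_k\|^2\le CB,\tag{3.1}$$

*where $C$ depends only on $n,m,M,L,\gamma,\delta,\theta$. Hence $\sum_kc_k^{-2}=\infty$ implies $\liminf_k\|g_k\|=0$, and it implies $g_k\to0$ if $f$ is also convex.*

*Proof.* Both after a failure and after a success we have

$$(1-\theta^2)(\xi_k^i)^2\le(\tilde\alpha_k^i)^2-(\tilde\alpha_{k+1}^i)^2+2(\alpha_k^i)^2.$$

By (2.1), $\gamma\sum_{k,i}(\alpha_k^i)^2\le f(x_0)-\min f$. Summing, we obtain

$$\sum_kA_k^2\le\frac{1+2/\gamma}{1-\theta^2}\,B.\tag{3.2}$$

Apply the mean-value theorem to the failure inequality or to (2.2). For each $i\le n+1$ it gives some $\tau\in(0,\xi_k^i/\delta)$ with

$$\nabla f(y_k^i+\tau p_k^i)^Tp_k^i\ge-\gamma\xi_k^i/\delta.\tag{3.3}$$

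Let $\omega_k$ be the maximum of $\|\nabla f(x)-g_k\|$ over $\|x-x_k\|\le(n+1)MA_k/\delta$. Then

$$-g_k^Tp_k^i\le E_k:=\gamma A_k/\delta+M\omega_k,\qquad i=1,\dots,n+1.\tag{3.4}$$

We next bound $g_k^Tp_k^i$ from above for $i\le n$. If (2.3) fails, the $n+1$ directions sum to zero, and (3.4) gives $g_k^Tp_k^i\le nE_k$. If (2.3) holds, set

$$\eta_k=\max_{z\in Z_k}|f(z)-f(x_k)-g_k^T(z-x_k)|\le nM\xi_k^{\max}\omega_k.$$

Since $y_k^i$ and $y_k^i+\xi_k^ip_k^i$ both lie in $Z_k$,

$$\xi_k^i\,g_k^Tp_k^i\le f(z_k^{\max})-f(z_k^{\min})+2\eta_k\le-\xi_k\,g_k^Tp_k^{n+1}+4\eta_k.\tag{3.5}$$

Thus $g_k^Tp_k^i\le c_k(E_k+4nM\omega_k)$. In both cases,

$$m\|g_k\|\le nc_k\,(\gamma A_k/\delta+5M\omega_k).$$

By (3.2) and Assumption A1, $A_k\to0$ and $\omega_k\to0$, which proves (a). In case (b) we have $\omega_k\le L(n+1)MA_k/\delta$, and (3.1) follows from (3.2). Finally, if $f$ is convex, a stationary limit point is a minimizer. Then $f(x_k)$ decreases to $\min f$, and every limit point is a minimizer. ∎

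The proof does not require the tolerances to be monotone or to be fixed in advance.

*Remark.* The factor $c_k$ arises in (3.5) because the algorithm ranks values and not slopes. Suppose that Step 2 instead sets $p_k^{n+1}=-p_k^i$, where $i$ maximizes $(f(y_k^i+\xi_k^ip_k^i)-f(y_k^i))/\xi_k^i$. This is in the spirit of the use of simplex derivatives in [5]. Each quotient is within $M\omega_k$ of the corresponding directional derivative at $x_k$. Hence $|g_k^Tp_k^l|\le E_k+2M\omega_k$ for all $l\le n$, and $g_k\to0$ with no test at all.

For a constant tolerance we can also identify the dependence on the dimension.

**PROPOSITION 3.2.** *Consider the coordinate version with $c_k\equiv c<\infty$, and let $\nabla f$ be Lipschitz with constant $L$. If $\|g_k\|\ge\epsilon>0$ for all $k<N$, then*

$$N\le C\big(nc^2+n^4\log^2(2c)\big)B\epsilon^{-2},$$

*where $C$ depends only on $L,\gamma,\delta,\theta$.*

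*Proof.* See the appendix. ∎

## 4. Sharpness of the conditions

Both examples of this section rest on the same effect. The function increases along $e^1$, so every search along $e^1$ fails and its stepsize shrinks at the fastest possible rate. Occasional successes along $e^2$ make the second stepsize much larger than the first. The direction $p_k^{n+1}$ then becomes almost orthogonal to $e^1$, and the descent direction $-e^1$ is never tried.

We first show that, under the hypotheses of [9], no growth of the tolerance is admissible.

**PROPOSITION 4.1.** *Let $c_k\to\infty$. There are a strongly convex, continuously differentiable $f$ on $\mathbb R^n$ and initial data for which the coordinate version converges to a nonstationary point.*

*Proof.* Set $q=1-\delta$ and $\tau=\max\{\theta,\delta\}$. Take $r\in(0,1)$ slightly smaller than $1/(1+q)$, and then $\eta>0$ small, so that

$$1-r+\eta<q(r+1/\tau-1-\eta),\qquad \zeta:=\min\{1-r-qr,\ q(r-\eta)-\eta\}>0.$$

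Set $k_{-1}=-2$. Choose integers $k_j\ge k_{j-1}+2$, $j\ge0$, growing so fast that $c_k\ge\theta^{-j-1}$ for $k\ge k_j$ and that the numbers $\beta_j=\theta^{k_j-j}$ satisfy $\sum_{i>j}\beta_i\le\eta\beta_j$. Define

$$t_j=(1-r)\sum_{i\ge j}\beta_i,\qquad t_j'=t_j-\beta_j=t_{j+1}-r\beta_j<0,\qquad \nu(t)=\max\{t,-qt\}.$$

Since $t_j=(1-r)\beta_j+t_{j+1}$ and $0<t_{j+1}\le\eta\beta_j$, we have

$$\nu(t_j)-\nu(t_j')\ge\zeta\beta_j,\qquad \nu(t_j')-\nu(t_{j+1})\ge\zeta\beta_j,\tag{4.1}$$

$$\nu(t_j-\alpha)>\nu(t_j)\ \text{ for }\alpha\ge\beta_j/\tau,\qquad \nu(t_j'+\alpha)>\nu(t_j')\ \text{ for }\alpha\ge r\beta_j/\delta.\tag{4.2}$$

Set $s=r/\theta$. Let $h$ be continuous and nondecreasing on $[0,\infty)$, with $h(0)=0$ and $h(t_j)=(3+s)\theta^{j-1}$. Define

$$\Phi(t)=\frac{\gamma t^2}{\zeta^2}+\int_0^th,\qquad f(x)=\Phi(\nu(x^2))+\sum_{i\ne2}(x^i)^2.$$

This function is strongly convex, and it is continuously differentiable because $\Phi'(0)=0$. By (4.1), moving the second coordinate from $t_j$ to $t_j'$, or from $t_j'$ to $t_{j+1}$, lowers $f$ by at least $\gamma\beta_j^2$.

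We claim that, for $k_{j-1}+2\le k\le k_j$,

$$x_k=e^1+t_je^2,\qquad \tilde\alpha_k^2=s\theta^{k-j},\qquad \tilde\alpha_k^{n+1}=\theta^{k-j},\qquad \tilde\alpha_k^i=s\theta^k\ \text{ for the other }i.\tag{4.3}$$

The case $k=j=0$ defines the initial data.

In state (4.3) every coordinate trial raises $f$. The trial along $e^2$ raises it by at least $h(t_j)s\theta^{k-j}>(2+s)s\theta^k$, and the others by at most $(2+s)s\theta^k$. The stepsize ratio is $\theta^{-j}\le c_k$, so $p_k^{n+1}=-e^2$. By (4.2), the last search fails if $k<k_j$. If $k=k_j$, it accepts exactly the step $\beta_j$ and reaches $e^1+t_j'e^2$.

At iteration $k_j+1$ the tentative step along $e^2$ is $r\beta_j$. It is accepted, by (4.2) without expansion, and leads to $e^1+t_{j+1}e^2$. This is the best point of $Z_k$, and the trial along $e^1$ gives the worst. The ratio is still $\theta^{-j}$, so $p_k^{n+1}=e^2-\theta^je^1$. The derivative of $f$ along this direction is at least $h(t_{j+1})-2\theta^j>0$, so the last search fails by convexity. We have now reached state (4.3) with $j+1$ in place of $j$.

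Thus $x_k\to e^1$, whereas $\nabla f(e^1)=2e^1$. ∎

In this example the algorithm waits at a fixed point until the tolerance has grown. When the gradient is Lipschitz, it must instead take steps of order at least $1/c_k$, by the proof of Proposition 3.1. In the next example these steps are spent in an oscillation along $e^2$, and the progress along $-e^1$ is only of the order of their squares. We prescribe the run first and then fit a function to it, a familiar approach to lower bounds (see, e.g., [4]).

**PROPOSITION 4.2.** *There are constants $L_0$ and $C_0$, depending only on $\gamma,\delta,\theta$, with the following property. Let $\epsilon>0$, and let $\{c_k\}$ be nondecreasing with $S=\sum_kc_k^{-2}<\infty$. Then there are a function $f$ on $\mathbb R^n$ and initial data such that*

(a) *$f$ is strongly convex, $\nabla f$ is Lipschitz with constant $L_0$, and $f$ is infinitely differentiable if $n\ge3$;*

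(b) *$B\le C_0\epsilon^2(1+S/n)$;*

(c) *the coordinate version satisfies (2.3) and $\xi_k^{\min}\le\theta^k$ at every iteration;*

(d) *its iterates converge, and $\|g_k\|\ge\epsilon$ for all $k$.*

*Proof.* See the appendix. ∎

For $n\ge3$, the proof shows that $f$ can be taken arbitrarily close to a fixed strictly convex quadratic, uniformly together with any finite number of derivatives.

We can now state the characterization. We say that a test is *safe* for a class of functions if $\liminf_k\|g_k\|=0$ for every $f$ in the class and every run of Algorithm RO satisfying Assumptions A1 and A2.

**PROPOSITION 4.3.** *Let $\{c_k\}$ be nondecreasing.*

(a) *The test (2.3) is safe for continuously differentiable functions if and only if $\{c_k\}$ is bounded.*

(b) *It is safe for functions with Lipschitz gradient if and only if $\sum_kc_k^{-2}=\infty$.*

(c) *For $1\le c<\infty$ and $q\ge0$, the test $\xi_k^{\max}/\xi_k^{\min}\le c\,\big(\log(3+1/\xi_k^{\min})\big)^q$ is safe for functions with Lipschitz gradient if and only if $q\le1/2$.*

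*The conditions are unchanged if the functions are also required to be strongly convex. For $n\ge3$, those in (b) and (c) are unchanged if the functions are in addition infinitely differentiable.*

*Proof.* Parts (a) and (b) follow from Propositions 3.1, 4.1, and 4.2.

For (c), note that $\xi_k^{\min}\ge\theta^k\min_i\tilde\alpha_0^i$. The tolerance is therefore $O((k+1)^q)$, and Proposition 3.1(b) applies when $q\le1/2$. If $q>1/2$, apply Proposition 4.2 with $c_k=c(\log(3+\theta^{-k}))^q$. By its part (c), the resulting run also passes the present test at every iteration. ∎

The same example shows that the rates of section 3 are attained.

**PROPOSITION 4.4.** *Fix $L\ge L_0$ and $B_0>0$. Consider the coordinate version on all functions with $L$-Lipschitz gradient and all initial data with $B\le B_0$.*

(a) *Let $\{c_k\}$ be nondecreasing and let $S_N=\sum_{k<N}c_k^{-2}\ge1$. Then the worst-case value of $\min_{k<N}\|g_k\|^2$ is $\Theta(B_0/S_N)$, with constants depending only on $n,L,\gamma,\delta,\theta$.*

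(b) *Let $c_k\equiv c<\infty$ and $2C_0\epsilon^2\le B_0$. Then the worst-case number of iterations needed to obtain $\|g_k\|<\epsilon$ is $\Omega(nc^2B_0\epsilon^{-2})$. If $c\ge n^2$, it is $\Theta(nc^2B_0\epsilon^{-2})$. Here the constants depend only on $L,\gamma,\delta,\theta$.*

*Proof.* The upper bounds follow from (3.1) and Proposition 3.2, since $n^3\log^2(2c)=O(c^2)$ for $c\ge n^2$.

For the lower bounds, replace $c_k$ by $\infty$ for $k\ge N$. This does not affect the first $N$ iterations, and Proposition 4.2 applies with $S=S_N$. In (a), take $\epsilon^2=B_0/(C_0(1+S_N/n))$. In (b), take $N=\lfloor nc^2B_0/(2C_0\epsilon^2)\rfloor$. In both cases $B\le B_0$. ∎

Each iteration uses at least $n+1$ evaluations. Thus, even with its original test, the algorithm of [9] can need $\Omega(n^2c^2\epsilon^{-2})$ evaluations. This exceeds the upper bounds of [2], [13] by a factor of order $c^2$.

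## 5. The algorithm without the test

The examples of section 4 are finely tuned, because they must respect a slowly growing tolerance. When the test is removed, failure is common even on a quadratic with condition number one, provided that its curvature is small relative to $\gamma$.

**PROPOSITION 5.1.** *Consider the coordinate version with $c_k\equiv\infty$ on $f(x)=\mu\|x\|^2$, where*

$$0<\lambda:=\frac\mu\gamma\le\frac{\delta}{50n^2}\min\Big\{\frac12,\ 1-\sqrt\theta\Big\}.$$

*Suppose that $x_0$ has no zero component, and that the sets $I_+$ and $I_-$ of indices of its positive and negative components are both nonempty. Set*

$$s=\max_{i\le n}\tilde\alpha_0^i,\qquad U=\max_{i\in I_+}x_0^i,\qquad E=\frac{12n^2s}{\delta(1-\theta)},$$

*and assume that*

$$s\le4\lambda\min_{j\in I_-}|x_0^j|,\qquad 8Us\le\delta\lambda\max_{j\in I_-}|x_0^j|^2,\qquad E<\min_{i\in I_+}x_0^i.\tag{5.1}$$

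*Then $x_k$ converges to a point $\bar x$ with $\bar x^i\ge x_0^i-E>0$ for all $i\in I_+$.*

*Consequently, if the initial stepsizes are fixed and $x_0$ is uniformly distributed in the ball of radius $R$ about the origin, the probability of convergence to a nonstationary point is at least $1-2^{1-n}-o(1)$ as $R\to\infty$.*

*Proof.* We show by induction that

$$x_k^j\le\theta^{k/2}x_0^j<0,\qquad \tilde\alpha_k^j\le4\lambda|x_k^j|\qquad(j\in I_-),\tag{5.2}$$

$$x_0^i-E(1-\theta^k)\le x_k^i\le x_0^i,\qquad \tilde\alpha_k^i\le\theta^ks\qquad(i\in I_+).\tag{5.3}$$

These relations hold for $k=0$. Assume them for $k$, and set $D=\max_{j\in I_-}|x_k^j|$. By (5.1) and (5.2), $8U\theta^ks\le\delta\lambda D^2$.

For $i\in I_+$, the trial along $e^i$ raises $f$, so the search fails. For $j\in I_-$, set $t=|x_k^j|$. A step $\alpha$ along $e^j$ lowers $f$ by $\mu\alpha(2t-\alpha)$, so it satisfies (2.1) exactly when $\alpha\le2\lambda t/(1+\lambda)$. After a success, (2.2) requires $\alpha/\delta\ge2\lambda t/(1+\lambda)$ or $\alpha/\delta\ge t$. Whatever the outcome of the search,

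$$\alpha_k^j\le2\lambda|x_k^j|,\qquad \delta\lambda|x_k^j|\le\xi_k^j\le4\lambda|x_k^j|.\tag{5.4}$$

In particular, two points of $Z_k$ differ in value by at least $\mu\delta\lambda D^2$.

The best point of $Z_k$ is not a trial point along a direction $e^i$ with $i\in I_+$. Hence $d_k$ has at most one nonzero component with index in $I_+$, and that component lies in $[-\theta^ks,0)$. By convexity, and since $s\le U$,

$$\mu\delta\lambda D^2\le-\nabla f(z_k^{\max})^Td_k\le2\mu\big(nD\|d_k\|_\infty+2U\theta^ks\big).$$

It follows that $\xi_k\ge\|d_k\|_\infty\ge\delta\lambda D/(4n)$. Now (2.1) and convexity give

$$\alpha_k^{n+1}\le2\lambda\,\big|(y_k^{n+1})^Tp_k^{n+1}\big|\le2\lambda\Big(nD+\frac{U\theta^ks}{\xi_k}\Big)\le3\lambda nD.$$

The last search therefore changes the $l$th coordinate by at most $\alpha_k^{n+1}\xi_k^l/\xi_k\le12n^2\xi_k^l/\delta$.

For $i\in I_+$ this change is a decrease of at most $E(1-\theta)\theta^k$, which gives (5.3) for $k+1$. For $j\in I_-$, by (5.4), the total change during the iteration is at most $50n^2\lambda|x_k^j|/\delta$. Hence $x_{k+1}^j\le\max\{1/2,\sqrt\theta\}\,x_k^j$. The new tentative step is at most $2\lambda|x_k^j|$ after a success and at most $4\theta\lambda|x_k^j|$ after a failure. This gives (5.2) for $k+1$.

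The coordinates in $I_+$ are monotone and bounded, and those in $I_-$ tend to zero by (5.4) and (3.2). This proves the first assertion.

Finally, if $x$ has nonzero components of both signs, then $x_0=Rx$ satisfies (5.1) for all large $R$. Such vectors $x$ fill a fraction $1-2^{1-n}$ of the unit ball, and the second assertion follows by dominated convergence. ∎

## 6. Conclusions

For continuously differentiable functions, the constant tolerance of [9] cannot be replaced by any sequence tending to infinity. For nondecreasing tolerances and Lipschitz gradients, a stationary limit point is guaranteed exactly when $\sum_kc_k^{-2}=\infty$. Strong convexity does not move either threshold, and a large constant tolerance $c$ costs a factor of order $c^2$ in the worst case.

Two questions remain open. The first is whether an unbounded tolerance can guarantee that *every* limit point is stationary for nonconvex functions with Lipschitz gradient. The second is whether the function of Proposition 4.2 can be infinitely differentiable when $n=2$.

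## 7. Appendix

*Proof of Proposition 3.2.* In the coordinate version, $\|y_k^i-x_k\|\le A_k$ for $i\le n+1$. Hence (3.3) gives

$$-g_k^Tp_k^i\le\big(\gamma/\delta+L\|p_k^i\|+L\|p_k^i\|^2/\delta\big)A_k.\tag{7.1}$$

There is therefore a constant $K$, depending only on $L,\gamma,\delta$, such that for all $i\le n$:

(i) $-g_k^i\le KA_k$;

(ii) if (2.3) fails, then $g_k^i\le KnA_k$;

(iii) if the search along $e^i$ succeeds, then $g_k^i\le KA_k$;

(iv) if (2.3) holds and all $n$ coordinate searches fail, then $g_k^i\le KcA_k$;

(v) $\|g_{k+1}-g_k\|\le K\sqrt n\,A_k$.

Indeed, (i) and (ii) follow from (7.1). In case (iii), the $i$th partial derivative is negative at some point within distance $A_k$ of $x_k$. In case (iv), we have $\|p_k^{n+1}\|^2\le2$ and $\eta_k\le L(\xi_k^{\max})^2/2$, and we use (3.5) and (7.1). Item (v) follows from $\|p_k^{n+1}\|\le\sqrt n$.

Set $T=2n\lceil1+2\log c/\log(1/\theta)\rceil$. Consider a block of $T$ consecutive iterations with indices less than $N$, and let $W$ be the sum of $A_k^2$ over the block. We claim that

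$$W\ge\frac{T\epsilon^2}{8K^2(nc^2+n^2T^2)}.\tag{7.2}$$

We may assume that $W<\epsilon^2/(4K^2n^2T)$. Then $A_k<\epsilon/(2Kn^{3/2})$ throughout the block, and the sum of the $A_k$ over the block is less than $\epsilon/(2Kn)$.

At the first iteration of the block, some component satisfies $|g_k^i|\ge\epsilon/\sqrt n$, and it is positive by (i). By (v), $g_k^i>\epsilon/(2\sqrt n)$ throughout the block. By (ii) and (iii), the test always holds there and the search along $e^i$ always fails.

For $j\le n$ with $j\ne i$, the quotient $\xi_k^j/\xi_k^i$ is thus nondecreasing in the block and lies in $[1/c,c]$. It grows by a factor of at least $1/\theta$ after each success along $e^j$. There are therefore at most $1+2\log c/\log(1/\theta)$ such successes. So (iv) applies to at least $T/2$ iterations of the block, and $W\ge T\epsilon^2/(8K^2nc^2)$. This proves (7.2).

Summing over disjoint blocks gives

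$$N\le T+8K^2(nc^2+n^2T^2)\,\epsilon^{-2}\sum_kA_k^2.$$

If $N\ge1$, then $\epsilon^2\le\|g_0\|^2\le2LB$. The assertion now follows from (3.2). ∎

*Proof of Proposition 4.2.* We write $u,v,w$ for the first three coordinates. If $n=2$, everything involving $w$ or $e^3$ is omitted.

**Constants.** Set

$$a=\frac\gamma\delta,\qquad b=\frac{2a}{\theta(1-\theta)},\qquad \beta=\frac{2\epsilon}{a\sqrt n},\qquad \beta_j=\theta^j\beta.$$

Fix $\lambda\in(1,1/\delta)$ and numbers $\sigma_1,\sigma_2$, depending only on $\delta$ and $\theta$, with

$$1+\delta<\sigma_1<\sigma_2<\min\{2,(1+\delta)/\theta\}.$$

If $n\ge3$, let $H(t)=at^2$ and fix $\kappa$ with $1<2\kappa<\min\{1+\delta,1/\theta\}$. If $n=2$, let $H(t)=at^2$ for $t\ge0$ and $H(t)=\gamma\theta t^2/2$ for $t<0$, and set $\kappa=1/\theta$. In both cases

$$0<H(-\kappa)-H(1-\kappa)<\gamma.\tag{7.3}$$

By the intermediate value theorem there is $\kappa_*>0$ with

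$$H(-\kappa_*)-H(1-\kappa_*)=\lambda\gamma.\tag{7.4}$$

Finally, set $r=(1+\lambda\gamma/b)/2$. Since $\lambda\gamma<a$,

$$br^2-b(1-r)^2=\lambda\gamma,\qquad r<1,\qquad \theta r<1/2.\tag{7.5}$$

We shall use the following observation. If a step $\alpha$ lowers a convex function by exactly $\lambda\gamma\alpha^2$, then the step $\alpha/\delta$ lowers it by at most $\lambda\gamma\alpha^2/\delta<\gamma\alpha^2/\delta^2$. The step $\alpha$ is therefore accepted without expansion.

For $j\ge0$, let $n_j$ be the number of indices $k$ with $\theta^{-j}\le c_k<\theta^{-j-1}$. Set

$$N_j=n_j+\lceil\theta^{-j}\rceil+1,\qquad Q=\sum_jN_j\theta^{2j}.$$

Then

$$2\le Q\le\theta^{-2}S+3/(1-\theta).\tag{7.6}$$

**The intended run.** Let $s\in(0,1]$ be a small number, and set $s_k=s\theta^k$. Below, the constants in $O(\cdot)$ may depend on all the data fixed so far, but not on $s$, $j$, or $k$.

The run consists of stages $j=0,1,\dots$. Stage $j$ begins with $N_j-1$ pairs of iterations of types *out*, *back*. It ends with three iterations of types *out*$^*$, *back*, *cut*. Iterations of types *out* and *out*$^*$ are called *outward*.

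Set $\rho_k=\theta^{-j-1}s_k$ in the last two iterations of stage $j$, and $\rho_k=\theta^{-j}s_k$ in its other iterations. The tentative stepsizes at an iteration $k$ of stage $j$ are:

- $s_k$ along $e^1$ and along $e^4,\dots,e^n$;
- $\rho_k$ along $e^2$;
- $\pi_k:=\theta^{-j}s_k$ along $e^3$;
- $\beta_j$ in the last search.

The outcomes are to be as follows, with no step ever expanded.

| Type | Successful coordinate search | $p_k^{n+1}$ | Last search |
|---|---|---|---|
| *out* | none | $e^2-\theta^je^1$ | success |
| *out*$^*$ | $e^2$ | $e^2-\theta^je^1$ | success |
| *back* | none | $-e^2$ | success |
| *cut*, $n\ge3$ | $e^3$ | $\mu(e^3-\theta^je^1)$, $\mu\in[\theta,1]$ | failure |
| *cut*, $n=2$ | none | $e^2-\theta^{j+1}e^1$ | failure |

These outcomes reproduce the listed stepsizes. We start from

$$u_0=\beta Q,\qquad v_0=-\sum_{k\text{ of type out}^*}\rho_k,\qquad w_0=-\sum_{k\text{ of type cut}}\pi_k,$$

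with the other coordinates equal to zero. The table then defines a sequence $x_k$.

If $k$ belongs to stage $j\ge1$, then $k\ge N_{j-1}\ge\theta^{1-j}$. Hence, in every stage,

$$\theta^{-j}\le(k+1)/\theta,\qquad \sum_{l\ge k}\pi_l\le\sum_{l\ge k}\rho_l=O(s\theta^{k/2}).\tag{7.7}$$

Each of the $N_j$ outward iterations of stage $j$ lowers $u$ by $\theta^{2j}\beta$, so $u_k$ decreases to $0$. The displacements $\pm\beta_j$ in $v$ cancel in pairs. Thus $x_k\to0$.

The stepsize ratio is initially $1$, and it rises to $\theta^{-j-1}$ at the last *back* iteration of stage $j$. The index of that iteration is at least $n_0+\dots+n_j$, which is the number of indices $k$ with $c_k<\theta^{-j-1}$. Since $\{c_k\}$ is nondecreasing, (2.3) always holds. Also $\xi_k^{\min}=s_k\le\theta^k$. So the intended run satisfies (c).

**The function.** For each outward index $k$, in stage $j$, let $J_k=[u_k,u_k+\theta^{2j}\beta/2]$. We define two functions $\varphi$ and $\psi$ of $u$ which are constant on $J_k$, with values

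$$\varphi=\begin{cases}v_k+\kappa\rho_k&\text{if }k\text{ has type out},\\ v_k+\kappa_*\rho_k&\text{if }k\text{ has type out}^*,\end{cases}\qquad \psi=\begin{cases}w_{k-1}+r\pi_{k-1}&\text{if }k-1\text{ has type cut},\\ w_k&\text{otherwise}.\end{cases}$$

Set $\varphi=\psi=0$ for $u\le0$ and for $u\ge u_0+\beta$. Across each remaining gap, join the two neighboring constants by a rescaled copy of a fixed monotone $C^\infty$ step function.

By (7.7), the gap to the right of $J_k$ has length at least $\beta\theta^2/(2(k+1)^2)$. The constants on its two sides are $O(s\theta^{k/2})$, because consecutive outward indices differ by at most three. For each fixed $l$, the $l$th derivatives on that gap are therefore $O(s(k+1)^{2l}\theta^{k/2})$. Hence $\varphi$ and $\psi$ are infinitely differentiable, also at $0$, and each of their derivatives is uniformly $O(s)$.

Set $\Lambda=2\beta Q/\delta$. Let $G$ be a quadratic with $G'(-\Lambda)=\sigma_1a\beta$ and $G'(\Lambda)=\sigma_2a\beta$, so that $G''=(\sigma_2-\sigma_1)a\delta/(4Q)$. Let $\chi$ be a $C^\infty$ function with compact support, equal to $1$ on $[-\Lambda,\Lambda]$. Define

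$$f(x)=G(u)+H\big(v-\chi(v)\varphi(u)\big)+b\big(w-\chi(w)\psi(u)\big)^2+a\sum_{i=4}^n\Big((x^i)^2+\frac\beta2x^i\Big).$$

The gradient of $f$ is locally Lipschitz. The Hessian exists everywhere if $n\ge3$, and off a curve if $n=2$. It differs by $O(s)$, uniformly in $x$, from $\operatorname{diag}(G'',H'',2b,2a,\dots,2a)$, where $H''\in\{2a,\gamma\theta\}$. For small $s$ this proves (a) with $L_0=3b$.

For small $s$, all points considered below have $|u|,|v|,|w|\le\Lambda$. At these points $\chi=1$ and $\sigma_1a\beta\le G'\le\sigma_2a\beta$.

**Verification of the run.** Suppose that the algorithm has followed the intended run up to an iteration $k$ of stage $j$. By (7.7), each of the following quantities is $O(s)\beta_j$:

- $\rho_k$, $\pi_k$, and $w_k$;
- $v_k-\beta_j$ in a *back* iteration, and $v_k$ in any other iteration;
- the values of $\varphi$ and $\psi$ on $(-\infty,u_k]$.

Also $\rho_k^2=O(s)s_k$. For small $s$ we have $[u_k,u_k+s_k]\subset J_l$, where $l\ge k$ is the first outward index from $k$ on.

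The trial along $e^1$ therefore changes only the term $G$. It raises $f$ by an amount between $\sigma_1a\beta s_k$ and $\sigma_2a\beta s_k$.

Call a coordinate trial *idle* if it raises $f$ by an amount in $(0,a\beta s_k)$. Such a trial fails. Its point is neither the best nor the worst in $Z_k$, because its base point lies in $Z_k$ and has value at most $f(x_k)$.

For small $s$ the trials along $e^4,\dots,e^n$ are idle. Outside the *cut* iterations, the trial along $e^3$ is also idle. Indeed, $w_k-\psi(u_k)$ equals $-\theta r\pi_k$ just before a *cut*, $(1-r)\pi_k$ just after one, and $0$ otherwise. By (7.5) it exceeds $-\pi_k/2$, so the change in $f$ is positive and $O(\rho_k^2)$.

It remains to examine each type of iteration.

*Outward iterations.* By (7.3), in an *out* iteration the trial along $e^2$ lowers $f$ but fails. By (7.4), in an *out*$^*$ iteration it succeeds without expansion. In both cases

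$$z_k^{\min}=x_k+\rho_ke^2,\qquad z_k^{\max}=x_k+s_ke^1.$$

Since $\|d_k\|_\infty=\xi_k^{\max}=\rho_k$, we obtain $p:=p_k^{n+1}=e^2-\theta^je^1$. With $y=y_k^{n+1}$ and $\tau\in\{1,1/\delta\}$,

$$f(y+\tau\beta_jp)-f(y)+\gamma\tau^2\beta_j^2=a\tau\beta_j^2\big((1+\delta)\tau-\sigma+O(s)\big)$$

for some $\sigma\in[\sigma_1,\sigma_2]$. For small $s$, this is negative at $\tau=1$ and positive at $\tau=1/\delta$. The accepted step is therefore $\beta_j$.

*Back iterations.* Here $v_k-\varphi(u_k)=(1+O(s))\beta_j$. The trial along $e^2$ raises $f$ by at least

$$(2-O(s))a\beta_j\rho_k\ge(2-O(s))a\beta s_k>\sigma_2a\beta s_k.$$

It gives the worst point, and $x_k$ is the best, so $p_k^{n+1}=-e^2$. The step $\beta_j$ lowers $f$ by $(1+O(s))a\beta_j^2$. Since $H\ge0$, the step $\beta_j/\delta$ lowers it by at most $(1+O(s))a\beta_j^2$. As $\gamma<a<\gamma/\delta^2$, the accepted step is $\beta_j$.

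*Cut iterations, $n\ge3$.* Here $v_k-\varphi(u_k)=-\kappa\theta\rho_k>-\rho_k/2$, so the trial along $e^2$ is idle. Moreover $w_k-\psi(u_k)=-r\pi_k$, so by (7.5) the search along $e^3$ succeeds without expansion. Thus $d_k=\pi_k(e^3-\theta^je^1)$, and $\mu:=\pi_k/\xi_k\in[\theta,1]$. For some $\sigma\in[\sigma_1,\sigma_2]$, the last trial changes $f$ by

$$\mu\beta_j^2\big(b\mu-\sigma a+O(s)\big).$$

This is positive because $b\theta\ge2a>\sigma_2a$, so the search fails.

*Cut iterations, $n=2$.* Here $v_k-\varphi(u_k)=-\rho_k$. The trial along $e^2$ lowers $f$ by $\gamma\theta\rho_k^2/2$ and fails. Thus $p_k^{n+1}=e^2-\theta^{j+1}e^1$. For some $\sigma\in[\sigma_1,\sigma_2]$, the last trial changes $f$ by $a\beta_j^2(1-\theta\sigma+O(s))$. This exceeds $-\gamma\beta_j^2$ because $\theta\sigma_2<1+\delta$, so the search fails.

All the margins are independent of $j$ and $k$. One sufficiently small $s$ therefore makes the algorithm follow the intended run forever.

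We also note that, for $n\ge3$, each rejected expansion has a larger value than the accepted point. The successful coordinate steps pass the minimizer on their line, since $\kappa_*,r<1$. For the last search, the difference in value is at least $a\beta_j^2((1/\delta-1)^2-O(s))$. Hence (2.2) holds with the maximum as well.

**Conclusion.** Since $\varphi'(u_k)=\psi'(u_k)=0$, we have $g_k^1=G'(u_k)\ge a\beta$. Also $g_k^i=a\beta/2$ for $i\ge4$. Thus $\|g_k\|^2\ge na^2\beta^2/4=\epsilon^2$, which proves (d). Finally,

$$B\le\frac{(2a\beta)^2}{2G''}+\frac{na\beta^2}{16}+\beta^2+O(s^2).$$

For small $s$ this is at most $C\beta^2(Q+n)$, with $C$ depending only on $\gamma,\delta,\theta$. By (7.6) and the definition of $\beta$, this proves (b). ∎

## REFERENCES

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[2] A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi, *Complexity results and active-set identification of a derivative-free method for bound-constrained problems*, arXiv:2402.10801, 2024.

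[3] A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi, *Worst case complexity bounds for linesearch-type derivative-free algorithms*, arXiv:2302.05274, 2023.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[5] A. L. Custódio and L. N. Vicente, *Using sampling and simplex derivatives in pattern search methods*, SIAM J. Optim., 18 (2007), pp. 537–555.

[6] C. Huang and Z. Zhang, *Non-convergence analysis of probabilistic direct search*, arXiv:2606.01320, 2026.

[7] C. T. Kelley, *Detection and remediation of stagnation in the Nelder–Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[8] R. M. Lewis and V. Torczon, *Rank Ordering and Positive Bases in Pattern Search Algorithms*, Technical report TR 96-71, ICASE, NASA Langley Research Center, Hampton, VA, 1996.

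[9] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM J. Optim., 13 (2002), pp. 97–116.

[10] K. I. M. McKinnon, *Convergence of the Nelder–Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

[11] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[12] P. Tseng, *Fortified-descent simplicial search method: A general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.

[13] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim., 1 (2013), pp. 143–153.
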